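\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Bin}{\mathrm{Binom}}
\newcommand{\mask}{\mathrm{MASK}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Minimax Optimality of\\ Score-Entropy Discrete Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
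Score-entropy discrete diffusion generates samples from estimated ratios between the probabilities of neighboring states. For uniform and masking diffusions, Cho and Wu proved a minimax lower bound for this estimation problem, together with upper bounds for a thresholding estimator at a single time and along the whole diffusion.

We give short proofs of their three theorems, each in a stronger form. For the lower bound, we swap the masses of two neighboring states. The losses of any estimate under the original and the swapped distribution add up to at least the KL divergence between the two, so Pinsker's inequality finishes the argument. For the upper bounds, we use two inverse moments of the binomial distribution. No Poissonization, truncation of the prior, or exponential tail bound is needed. As a supplement, we determine the minimax risk for a single score up to numerical constants.
\end{abstract}

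\section{Introduction}

\emph{Discrete diffusion models} generate text and other categorical data by reversing a Markov chain that turns the data into noise \cite{AJH21,CBD22}. The reversed chain depends on the data distribution only through the ratios $p_t(y)/p_t(x)$ between the probabilities of neighboring states, which form the \emph{concrete score} \cite{MCSE22}. Score-entropy discrete diffusion (SEDD) fits these ratios with the \emph{score-entropy loss} \cite{LME24}.

This loss also governs the quality of the generated samples. Analyses of the standard samplers \cite{CY24,RCRY25,DHW26} bound the Kullback--Leibler (KL) error of the output by an initialization term, a discretization term, and the score-entropy loss $\cE_{\SE}$ aggregated over time. More computation reduces the first two terms, whereas the third is limited by the amount of data.

Cho and Wu \cite{CW26} quantified this limit. Given $n$ samples on a space of $K$ states, they showed that every score estimator has worst-case risk at least of order $K/n$, even when neighboring ratios are bounded. They also showed that a thresholded ratio of counts comes close to this rate. Their lower bound is proved in a Poissonized model, under a prior that is not supported on probability vectors, and must then be transferred to the original model. Their upper bound combines Chernoff bounds with a case analysis over the sizes of the masses and of the counts.

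This paper gives direct proofs, built on two observations.
\begin{itemize}
\item[--] \emph{A lower bound from swapping two masses.} Exchanging two masses $a$ and $b$ moves a distribution by $(a-b)\log(a/b)$ in KL divergence. The same number is the least total loss that one estimate of the corresponding ratio can incur under the two distributions. We set this number to $1/(2n)$ and average over the rearrangements of one fixed probability vector.
\item[--] \emph{Upper bounds from inverse moments.} After the inequality $\log w\le w-1$, the risk of the thresholding estimator involves only the expected ratios of two counts and the probability that a count is small. One binomial identity controls both, whatever the sizes of the masses.
\end{itemize}

\subsection{Organization of the paper}

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} states the results and relates them to earlier work, and Section~\ref{sec:discussion} discusses their scope. The proofs not given in Section~\ref{sec:main} are in Appendix~\ref{app:proofs}.

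\subsection{Notation}

Logarithms are natural, and $[S]=\{1,\dots,S\}$. For a vector $x$, we write $x^i$ for its $i$th coordinate and $x^{-i}$ for the others. Two distributions on a finite set have total variation distance $\TV(P,P')=1-\sum_z\min\{P(z),P'(z)\}$. We use Pinsker's inequality for product measures \cite[Section~2.4]{Tsy09}:
\begin{equation}\label{eq:pinsker}
\TV(p^{\otimes n},q^{\otimes n})\le\sqrt{n\,\KL(p\,\|\,q)/2}.
\end{equation}

\section{Preliminaries on discrete diffusion models}\label{sec:prelim}

\subsection{Forward and reverse chains}

Fix $S\ge2$ and $d\ge1$. The two models of \cite{CW26} can be described together by a token set $\cV$ and a distribution $\pi$ on it.
\begin{itemize}
\item \textbf{Uniform diffusion.} Here $\cV=[S]$ and $\pi$ is uniform.
\item \textbf{Masking (absorbing) diffusion.} Here $\cV=[S]\cup\{\mask\}$ and $\pi$ is the point mass at $\mask$.
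\end{itemize}
Put $\cX=\cV^d$, $v=|\cV|$ and $K=|\cX|=v^d$. The forward chain $(X_t)_{t\ge0}$ starts from the target distribution $p_0$. Each coordinate has an independent Poisson clock of rate one, and is replaced by a fresh draw from $\pi$ whenever its clock rings. The rate of jumping from $y$ to $x\ne y$ is therefore
\[
Q(y,x)=\begin{cases}\pi(x^i)&\text{if $x$ and $y$ differ only in coordinate $i$},\\ 0&\text{otherwise}.\end{cases}
\]
Let $N(x)=\{y\ne x:Q(y,x)>0\}$, and call $(y,x)$ an \emph{edge} if $y\in N(x)$. The edges have total weight
\begin{equation}\label{eq:W}
W=\sum_{x}\sum_{y\in N(x)}Q(y,x)=\sum_x\sum_{i=1}^d(v-1)\pi(x^i)=\Big(1-\frac1v\Big)dK\in\Big[\frac{dK}{2},\,dK\Big].
\end{equation}
If $p_t$ denotes the law of $X_t$, the reverse chain jumps from $x$ to $y$ at rate $Q(y,x)\,p_t(y)/p_t(x)$. Simulating it requires an estimate of this ratio on every edge.

\subsection{The score-entropy loss}

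Let $Z_1,\dots,Z_n$ be i.i.d.\ from a distribution $p=(p_x)_{x\in\cX}$. A score estimator assigns to each edge a number $s(y,x)\ge0$, which may depend on the whole sample. Its score-entropy loss is
\[
\cL_{\SE}(s,p)=\sum_{x:\,p_x>0}\ \sum_{y\in N(x)}Q(y,x)\,\ell\big(s(y,x);p_x,p_y\big),
\qquad
\ell(u;a,b)=au-b+b\log\frac{b}{au}\ge0.
\]
As usual, $\ell(u;a,0)=au$, and $\ell(0;a,b)=\infty$ for $b>0$. The expected loss is a weighted sum of \emph{edge risks}:
\begin{equation}\label{eq:edges}
\E_p[\cL_{\SE}(s,p)]=\sum_{x:\,p_x>0}\ \sum_{y\in N(x)}Q(y,x)\,R_{yx}(p),
\qquad
R_{yx}(p)=\E_p\big[\ell\big(s(y,x);p_x,p_y\big)\big].
\end{equation}

\section{Main results}\label{sec:main}

Every statement in this section holds for both uniform and masking diffusion.

\subsection{Minimax lower and upper bounds for a single score}

For $\zeta>1$, the class of distributions with bounded neighboring ratios and its minimax risk are
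\[
\cP_\zeta=\{p:\ p_y\le\zeta p_x\text{ for every edge }(y,x)\},
\qquad
\cL_n(\zeta)=\inf_s\sup_{p\in\cP_\zeta}\E_p[\cL_{\SE}(s,p)].
\]
The lower bound uses the following condition, which is weaker than the one in \cite{CW26}.

\begin{ass}\label{ass}
We have $n\ge2K$ and $\zeta\ge2$.
\end{ass}

\begin{thm}\label{thm:lower}
Under Assumption~\ref{ass},
\[
\cL_n(\zeta)\ge\frac{dK}{48\,n}.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The hard instances are the rearrangements of a vector with half of its entries slightly above $1/K$ and half slightly below. This family is closed under every swap of two states, so it is hard on all edges at once. On average each edge risk is at least of order $1/n$, and \eqref{eq:W} supplies the factor $dK$.

For the upper bound, let $N_x=\sum_{i=1}^n\one\{Z_i=x\}$. The MLE thresholding estimator of \cite{CW26}, which is well defined for $n\ge2$, is
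\begin{equation}\label{eq:estimator}
s(y,x)=\begin{cases}N_y/N_x&\text{if }\min\{N_x,N_y\}\ge\log n,\\ 1/n&\text{otherwise}.\end{cases}
\end{equation}

\begin{thm}\label{thm:upper}
Let $n\ge2$ and let $s$ be given by \eqref{eq:estimator}. For every distribution $p$ and every edge $(y,x)$ with $p_x>0$,
\begin{equation}\label{eq:edge-upper}
R_{yx}(p)\le\frac{14(\log n)^2}{n}\Big(1+\frac{p_y}{p_x}\Big).
\end{equation}
Consequently, for all $\zeta>1$ and $p\in\cP_\zeta$,
\[
\E_p[\cL_{\SE}(s,p)]\le\frac{28\,dK\zeta(\log n)^2}{n}.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Implications for the aggregated loss}

Given $\delta>0$, a grid $0=t_0<t_1<\dots<t_J=T-\delta$, and score estimates $s_{T-t_k}$, the aggregated loss is
\[
\cE_{\SE}=\sum_{k=0}^{J-1}(t_{k+1}-t_k)\,\cL_{\SE}(s_{T-t_k},p_{T-t_k}).
\]
Since \eqref{eq:edge-upper} is linear in the ratio $p_y/p_x$, we only need to bound the total jump rate of the reverse chain.

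\begin{lem}\label{lem:rate}
For every $p_0$, every $t>0$ and every $x$ with $p_t(x)>0$,
\[
\sum_{y\in N(x)}Q(y,x)\,\frac{p_t(y)}{p_t(x)}\le\frac{d}{1-e^{-t}}.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\begin{thm}\label{thm:aggregated}
Let $p_0$ be arbitrary. For each $k$, let $s_{T-t_k}$ be the estimator \eqref{eq:estimator} computed from $n\ge2$ i.i.d.\ samples of $p_{T-t_k}$. Then
\[
\E[\cE_{\SE}]\le\frac{28\,dK(\log n)^2}{n}\Big(T+\log\frac1\delta\Big).
\]
\end{thm}
\begin{proof}
Insert \eqref{eq:edge-upper} into \eqref{eq:edges}, and apply \eqref{eq:W} and Lemma~\ref{lem:rate}. At each time $t=T-t_k$ this gives
\[
\E[\cL_{\SE}(s_t,p_t)]\le\frac{14(\log n)^2}{n}\Big(dK+\frac{dK}{1-e^{-t}}\Big)\le\frac{28\,dK(\log n)^2}{n}\cdot\frac1{1-e^{-t}}.
\]
The last factor decreases in $t$, so
\[
\sum_{k=0}^{J-1}\frac{t_{k+1}-t_k}{1-e^{-(T-t_k)}}\le\int_\delta^T\frac{\mathrm{d}t}{1-e^{-t}}=\log\frac{e^T-1}{e^\delta-1}\le T+\log\frac1\delta.\qedhere
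\]
\end{proof}

\subsection{Dependence on the neighboring density ratio}

The bounds in Theorems~\ref{thm:lower} and~\ref{thm:upper} differ by a factor that grows with $\zeta$, and Cho and Wu ask whether such a gap can be removed. The next result closes it and shows that the minimax risk does grow with $\zeta$. It is a supplement, and the three theorems above do not use it.

\begin{prop}\label{prop:sharp}
Under Assumption~\ref{ass},
\[
\frac{d}{96}\log\Big(1+\frac{\zeta K}{32\,n}\Big)\le\cL_n(\zeta)\le2d\log\Big(1+\frac{\zeta K}{n}\Big).
\]
Thus $\cL_n(\zeta)$ is of order $d\log(1+\zeta K/n)$. The add-one estimator $s(y,x)=(N_y+1)/(N_x+1)$ achieves the upper bound.
\end{prop}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\subsection{Comparison with earlier work}

\paragraph{The theorems of Cho and Wu.}
The lower bound in \cite[Section~3]{CW26} reads $\cL_n(\zeta)\ge C_0K/n$. It assumes $\zeta>2$, $n\ge9K/4$, and further conditions on $n$. Since $\log_vK=d$, their single-time and aggregated upper bounds for the estimator \eqref{eq:estimator} are
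\[
\frac{C_1dK\zeta\log n\,\log(n\zeta)}{n}
\quad\text{and}\quad
\frac{C_2\,vdK(\log n)^2}{n}\Big(T+\log\frac1\delta\Big)\Big(1+\log v+\log\Big(1+\frac1\delta\Big)\Big).
\]
Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:aggregated} imply all three statements, with $C_0=1/48$ and $C_1=C_2=28$. They gain a factor $d$ in the first, replace $\log(n\zeta)$ by $\log n$ in the second, and remove $v$ and the last factor from the third.

\paragraph{Other statistical guarantees.}
Neural score estimators are analyzed in \cite{SGA25,WS25}. More recently, \cite{BFSD26} and \cite{YC26} obtained optimal or nearly optimal rates for targets with small support or small effective support. The lower bounds in these two papers concern estimation of the distribution itself, in KL divergence or total variation, and their upper bounds concern estimators other than \eqref{eq:estimator}. We know of no earlier proof of the theorems of \cite{CW26} besides the original one.

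\paragraph{Comparison of the proofs.}
From \cite{CW26} we keep the decomposition over edges, the two levels $(1\pm\eta)/K$, and the one-line identity \eqref{eq:identity} below. Their prior draws the masses independently in a Poissonized model, as in \cite{HJW15}. They then need a total variation estimate for Poisson laws, concentration of the total mass, a truncated prior, and a comparison between Poisson and multinomial risks. These steps disappear once the prior is a random rearrangement and the constant in \eqref{eq:identity} is recognized as the KL divergence of a swap.

Our tools are classical. Averaging two-point bounds is the method of Assouad \cite{Ass83,Tsy09}; here swaps take the place of coordinate flips. Perturbations that preserve the total mass of a pair of states are standard, see for example \cite{Pan08}. The inverse moments \eqref{eq:inverse} are of the kind computed in \cite{CS72}, and bounding $1/k$ by inverse factorials is a familiar way to use them. The first of these moments underlies the usual analysis of Laplace's add-one estimator \cite{Cat97,Mou26}, which we adapt in Proposition~\ref{prop:sharp}. Bounds like Lemma~\ref{lem:rate} are also known: see \cite{CY24} for the hypercube, and the score formula of \cite{ONX25} for masking.

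\section{Discussion}\label{sec:discussion}

The proofs of Theorems~\ref{thm:lower} and~\ref{thm:upper} treat one edge at a time, and the rate matrix enters only through its total weight $W$. Under Assumption~\ref{ass}, they therefore give
\[
\frac{W}{24\,n}\le\cL_n(\zeta)\le\frac{28\,W\zeta(\log n)^2}{n}
\]
for any rate matrix on $K\ge2$ states. The product structure is needed only to evaluate $W$ and to prove Lemma~\ref{lem:rate}.

We have not revisited the analysis of samplers. The consequences for the generated distribution discussed in \cite{CW26} come from inserting their aggregated bound into existing sampling guarantees, and Theorem~\ref{thm:aggregated} can be inserted in its place. It would be interesting to determine the minimax aggregated loss up to constants, as Proposition~\ref{prop:sharp} does for a single score.

\appendix

\section{Proofs of the results}\label{app:proofs}

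\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $a=(1+\eta)/K$ and $b=(1-\eta)/K$, with $\eta\in(0,1/3)$ chosen so that
\[
\Delta:=(a-b)\log\frac ab=\frac1{2n}.
\]
Such an $\eta$ exists by continuity, because $\Delta$ vanishes at $\eta=0$ and equals $\frac{2\log2}{3K}>\frac1{4K}\ge\frac1{2n}$ at $\eta=1/3$. Put $m=\lfloor K/2\rfloor$. Let $\cF$ be the set of distributions on $\cX$ that have $m$ masses equal to $a$, $m$ masses equal to $b$ and, if $K$ is odd, one mass equal to $1/K$. Since $a/b\le2$, we have $\cF\subseteq\cP_\zeta$. Fix an estimator $s$ and an edge $(y,x)$, and write $p'$ for $p$ with the masses at $x$ and $y$ exchanged.

\subsubsection*{Step I: One swap}

Suppose that $p\in\cF$ and $\{p_x,p_y\}=\{a,b\}$. Then $\KL(p\,\|\,p')=a\log\frac ab+b\log\frac ba=\Delta$. By \eqref{eq:pinsker}, the laws $P,P'$ of the sample under $p,p'$ satisfy $\TV(P,P')\le1/2$. On the other hand, every value $u$ of the estimate $s(y,x)$ satisfies
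\begin{equation}\label{eq:identity}
\ell(u;a,b)+\ell(u;b,a)=(a+b)(u-1-\log u)+\Delta\ge\Delta.
\end{equation}
Both losses are nonnegative, so summing over the samples $z\in\cX^n$ gives
\begin{equation}\label{eq:two-point}
R_{yx}(p)+R_{yx}(p')\ge\sum_z\min\{P(z),P'(z)\}\,\Delta\ge\frac\Delta2=\frac1{4n}.
\end{equation}

\subsubsection*{Step II: Averaging}

The fraction of $p\in\cF$ with $\{p_x,p_y\}=\{a,b\}$ is $2\cdot\frac mK\cdot\frac m{K-1}\ge2\cdot\frac13\cdot\frac12=\frac13$. The map $p\mapsto p'$ is a bijection of $\cF$, and hence
\[
\frac1{|\cF|}\sum_{p\in\cF}R_{yx}(p)=\frac1{|\cF|}\sum_{p\in\cF}\frac{R_{yx}(p)+R_{yx}(p')}2\ge\frac13\cdot\frac1{8n}.
\]
This holds for every edge. By \eqref{eq:edges} and \eqref{eq:W}, the average of $\E_p[\cL_{\SE}(s,p)]$ over $\cF$ is at least $W/(24n)\ge dK/(48n)$. The supremum over $\cP_\zeta$ is at least this average. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

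Write $a=p_x>0$, $b=p_y$ and $r=b/a$. If $b=0$, then $N_y=0$ and the loss is $a/n$, so \eqref{eq:edge-upper} holds. Assume from now on that $b>0$.

\subsubsection*{Step I: Inverse moments}

Let $M\sim\Bin(m,a)$ and $j\in\{1,2\}$. The identity $\binom mk\frac{(m+1)\cdots(m+j)}{(k+1)\cdots(k+j)}=\binom{m+j}{k+j}$ gives
\begin{equation}\label{eq:inverse}
\E\Big[\frac1{(M+1)\cdots(M+j)}\Big]=\frac{\P\big(\Bin(m+j,a)\ge j\big)}{(m+1)\cdots(m+j)\,a^j}\le\frac1{((m+1)a)^j}.
\end{equation}
Expanding $N_y=\sum_i\one\{Z_i=y\}$ and conditioning on $Z_i=y$ shows that, for any function $f$,
\begin{equation}\label{eq:size-bias}
\E[N_yf(N_x)]=nb\,\E[f(M)],\qquad M\sim\Bin(n-1,a).
\end{equation}
We deduce that
\begin{equation}\label{eq:two-bounds}
\P(N_x<\log n)\le\frac{1+\log n}{na},
\qquad
\E\Big[\frac{N_y}{N_x}\,;\,N_x\ge1\Big]\le\frac ba\Big(1+\frac3{na}\Big).
\end{equation}
The first bound is Markov's inequality for $1/(N_x+1)$, together with \eqref{eq:inverse}. The second follows from \eqref{eq:size-bias} and \eqref{eq:inverse}, because $\frac1k\le\frac1{k+1}+\frac3{(k+1)(k+2)}$ for $k\ge1$. Both bounds remain true when $(x,a)$ and $(y,b)$ are exchanged.

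\subsubsection*{Step II: Bounding the loss}

Let $G$ be the event $\min\{N_x,N_y\}\ge\log n$. On $G$ both counts are at least one. The inequality $\log w\le w-1$ gives
\begin{align*}
\text{on }G:&\quad \ell\Big(\frac{N_y}{N_x};a,b\Big)\le a\frac{N_y}{N_x}+br\frac{N_x}{N_y}-2b,\\
\text{on }G^c:&\quad \ell\Big(\frac1n;a,b\Big)=\frac an-b+b\log\frac rn+2b\log n\le\frac{1+r}n-2b+2b\log n,
\end{align*}
where the second line also uses $a,b\le1$. Taking expectations and applying \eqref{eq:two-bounds}, we obtain
\begin{align*}
R_{yx}(p)&\le b\Big(1+\frac3{na}\Big)+b\Big(1+\frac3{nb}\Big)-2b+\frac{1+r}n+2b\log n\,(1+\log n)\Big(\frac1{na}+\frac1{nb}\Big)\\
&=\frac{1+r}n\big(4+2\log n+2(\log n)^2\big).
\end{align*}
For $n\ge2$ the last factor is at most $14(\log n)^2$, which proves \eqref{eq:edge-upper}. If $p\in\cP_\zeta$, then $1+r\le2\zeta$, and the second claim follows from \eqref{eq:edges} and \eqref{eq:W}. \qed

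\subsection{Proof of Lemma~\ref{lem:rate}}\label{app:rate}

Consider the event that clock $i$ has rung by time $t$ and that its latest draw was $x^i$. This event has probability $(1-e^{-t})\pi(x^i)$, is independent of $X_t^{-i}$, and forces $X_t^i=x^i$. Therefore
\[
p_t(x)\ge(1-e^{-t})\,\pi(x^i)\,\P(X_t^{-i}=x^{-i})\ge(1-e^{-t})\sum_{y\in N(x):\,y^{-i}=x^{-i}}Q(y,x)\,p_t(y).
\]
Summing over $i\in[d]$ proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\subsubsection*{Upper bound}

Let $s=(N_y+1)/(N_x+1)$, $a=p_x>0$ and $b=p_y\le\zeta a$. By \eqref{eq:inverse} and \eqref{eq:size-bias}, $a\,\E[s]\le b+1/n$. In particular, $R_{yx}(p)\le1/n$ if $b=0$. If $b>0$, then also $b\,\E[1/s]\le a+1/n$ by symmetry, and Jensen's inequality gives
\[
R_{yx}(p)\le\frac1n+b\log\Big(1+\frac1{na}\Big)\le\frac1n+p_y\log\Big(1+\frac\zeta{np_y}\Big).
\]
The edges leaving any state $y$ have total weight at most $d$. A second use of Jensen's inequality yields
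\[
\E_p[\cL_{\SE}(s,p)]\le\frac{dK}n+d\sum_{y:\,p_y>0}p_y\log\Big(1+\frac\zeta{np_y}\Big)\le\frac{dK}n+d\log\Big(1+\frac{\zeta K}n\Big).
\]
The first term is at most the second, since $w\le\log(1+2w)$ for $w\in[0,1]$.

\subsubsection*{Lower bound}

Define $a_0,a_1$ and $\theta$ by
\[
a_0=\frac2{(1+\zeta)K},\qquad\sqrt{a_1}=\sqrt{a_0}+\frac1{4\sqrt n}=(1+\theta)\sqrt{a_0}.
\]
Then $\theta^2=(1+\zeta)K/(32n)$. Assumption~\ref{ass} gives $\sqrt{Ka_1}\le\sqrt{2/3}+1/\sqrt{32}<1$.

Draw $p$ at random as follows. Choose $m=\lfloor K/2\rfloor$ disjoint ordered pairs of states uniformly. For each pair, draw an independent fair bit $j$ and give its two states the masses $(a_j,\,2/K-a_j)$. A leftover state gets mass $1/K$. All masses lie in $[a_0,\,2/K-a_0]=[a_0,\zeta a_0]$, so $p\in\cP_\zeta$.

Fix an estimator and an edge $(y,x)$. With probability $m^2/(K(K-1))\ge1/6$, the state $x$ comes first in some pair and $y$ comes second in some pair, possibly the same one. Condition on such a choice of pairs and on all bits except that of the pair containing $x$. Two equally likely distributions $p^0,p^1$ remain, with $p^j_x=a_j$ and $p^0_y\ge p^1_y\ge1/K$.

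The scores $r_j=p^j_y/p^j_x$ satisfy $r_0/r_1\ge(1+\theta)^2$. Moreover, $K\ell(u;p^j_x,p^j_y)\ge u/r_j-1-\log(u/r_j)$, and the sum of the right-hand sides over $j\in\{0,1\}$ is smallest at $u=2r_0r_1/(r_0+r_1)$. Hence, for every $u$,
\[
K\sum_{j=0}^1\ell(u;p^j_x,p^j_y)\ge2\log\frac{r_0+r_1}{2\sqrt{r_0r_1}}\ge2\log\Big(1+\frac{\theta^2}{2(1+\theta)}\Big)\ge\log\Big(1+\frac{\theta^2}{1+\theta}\Big)\ge\frac12\log(1+\theta^2).
\]
The last step uses $\sqrt{1+\theta^2}-1=\theta^2/(1+\sqrt{1+\theta^2})\le\theta^2/(1+\theta)$.

The distributions $p^0$ and $p^1$ differ only at $x$ and at its partner. The partner's masses are larger and differ by the same amount, so
\[
H^2:=\sum_{w\in\cX}\Big(\sqrt{p^0_w}-\sqrt{p^1_w}\Big)^2\le2\big(\sqrt{a_1}-\sqrt{a_0}\big)^2=\frac1{8n}.
\]
By Le Cam's inequality \cite[Section~2.4]{Tsy09}, the two laws of the sample are at total variation distance at most $\sqrt{nH^2}<1/2$. As in \eqref{eq:two-point}, it follows that $R_{yx}(p^0)+R_{yx}(p^1)\ge\log(1+\theta^2)/(4K)$.

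The mean of $R_{yx}(p)$ over the random $p$ is therefore at least $\log(1+\theta^2)/(48K)$. Multiplying by $W\ge dK/2$ gives $\cL_n(\zeta)\ge\frac d{96}\log(1+\theta^2)$, and $\theta^2\ge\zeta K/(32n)$. \qed

\end{document}
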